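# Which Rational Functions Have a Backward Error Lens?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A backward error lens in the category **Shel** of Zielinski and Hsu explains a program's rounding errors by rescaling its inputs, using factors that depend on the errors but not on the inputs. Existing tools look for a lens for a given program. We ask which *functions* have some program with a lens. We consider single-output, branch-free programs over $+,-,\times,\div$, with rounded constants and independent rounding errors. First, we characterize these functions by a normal form, whose existence is decidable for rational coefficients. Second, we consider arithmetic without a guard digit. There, a function has a lens exactly when it is weighted homogeneous of nonzero degree and a classical lower bound on its number of additions is attained. Every program attaining the bound then has a lens. Third, for that arithmetic, we give a randomized polynomial-time algorithm that takes any formula over $\mathbb Q$ and returns an equivalent program with a lens, or reports that none exists. As an application, with a guard digit the $n\times n$ determinant has a program with a lens if and only if $n\le3$.

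## 1 Introduction

A numerical program is *backward stable* if its computed result is the exact result for slightly perturbed data. Bean [1] and eggshel [2] establish this property automatically by constructing a *backward error lens*. The lenses of [2], which are the morphisms of a category **Shel**, have a distinctive feature: the backward map returns a relative shift of the input without looking at the input.

When the search for a lens fails, the user learns little. The tool may lack a rule, the program may need rewriting, or the function may have no suitable program at all. Testing programs one at a time cannot establish the last possibility, since a function has infinitely many programs.

In this work, we fix the function and let the program vary. Our programs are branch-free, have one output, and use the four arithmetic operations and rounded constants. Guarantees apply wherever a run does not divide by zero.

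**Contribution 1: A Normal Form.** In Section 3, we prove that a function has a program with a lens if and only if it has a *tower*, a triangular system of sums, differences and monomials. Consequently $n(n-1)$ additions suffice for $n$ inputs, and existence is decidable for rational coefficients. The proof lets the rounding errors grow at generic rates and reads the tower off the operations that survive.

**Contribution 2: Lenses from Optimality.** In Section 4, we show that without a guard digit, the functions with a lens are the weighted homogeneous functions of nonzero degree that meet a dimension bound on the number of additions. For these functions, minimizing additions guarantees backward stability.

**Contribution 3: Impossibility Results.** In Section 5, we determine which determinants and elementary symmetric polynomials have a lens. The negative results cover programs of every size.

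**Contribution 4: Complete Synthesis.** In Section 6, we solve the synthesis problem without a guard digit in randomized polynomial time, for formulas over $\mathbb Q$. The algorithm ignores the structure of the formula and recovers a program from the function's condition numbers.

## 2 Background

### 2.1 Programs and Rounding Errors

A *program* is a sequence of nodes. It begins with the inputs $x_1,\dots,x_n$. Each later node is a *gate*, which loads a real constant or applies $+,-,\times,\div$ to two earlier nodes. Nodes may be reused, and the last node is the output. Subtractions count as additions. A *formula* is a program that reuses no gate.

Following Olver [3], gate $g$ multiplies its exact result by $z_g=e^{\delta_g}$, where $|\delta_g|\le\varepsilon$ and the errors are otherwise arbitrary. The computed output is a rational function $F(x,z)$, and the program *computes* $f(x)=F(x,1)$. We assume that $f\ne0$ and that the exact program never divides by the zero function.

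In arithmetic *without a guard digit* [4, §2.4], each addition also multiplies each operand by its own error factor.

A *weight* assigns a real degree to each variable. The *initial form* $\operatorname{in}P$ of a polynomial is the sum of its terms of highest degree, and $\operatorname{in}(P/Q)=\operatorname{in}P/\operatorname{in}Q$. A function is *homogeneous* for the weight if it equals its initial form.

### 2.2 Lenses

Write $x*s=(x_1e^{s_1},\dots,x_ne^{s_n})$.

**Definition 2.1.** A program has a *lens at precision* $\varepsilon>0$ if, for every $\delta$ with $|\delta_g|\le\varepsilon$, there is $s\in\mathbb R^n$ such that
$$F(x,e^\delta)=f(x*s)$$
as rational functions of $x$. It has a *lens* if this holds at every precision. It has a *robust lens* if it has a lens without a guard digit.

The backward maps in [2] mention $\delta$ but not $x$, so we read each of them as a family of morphisms indexed by $\delta$. A morphism from a tensor product of real variables to one real variable gives the identity above, with $s=b(0)$. The arithmetic lenses of [2] and their composites are valid for every $\varepsilon$.

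In the other direction, the shifts we construct are linear in $\delta$. They therefore give bounds $|s_i|\le\alpha_i\varepsilon$, and a shift of the output can be added to the error of the last gate.

### 2.3 A Motivating Example

Cofactor expansion of a $3\times3$ determinant is not backward stable in this model. At the all-ones matrix it can return a value of order $\varepsilon$, whereas relative perturbations of order $\varepsilon$ produce determinants of order $\varepsilon^2$.

Now suppose the second row has no zero entry. Compute $t_j=X_{3j}/X_{2j}$, and then
$$\det X=X_{11}X_{22}X_{23}(t_3-t_2)+X_{12}X_{21}X_{23}(t_1-t_3)+X_{13}X_{21}X_{22}(t_2-t_1).\tag{1}$$
The error in $t_j$ goes onto $X_{3j}$, after which the computed $t_j$ are exact. The remaining errors in the $j$th term go onto $X_{1j}$. This is a lens with bounds $6\varepsilon$, $0$ and $\varepsilon$ on the three rows. We will see that no rewriting achieves a lens for $4\times4$ matrices.

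## 3 Towers

The example computes quantities that become exact after a shift, and then adds them freely. A tower iterates this idea.

**Definition 3.1.** A real (or complex) *tower* is a sequence of rational functions $p_0=1,p_1,\dots,p_m$ of the form
$$p_j=c_j\,x^{a_j}\prod_h h^{b_{hj}}.$$
Here $h$ ranges over the *atoms* $p_l\pm p_i$ with $i<l<j$. The $c_j$ are nonzero real (or complex) constants, the $b_{hj}$ are integers, and $a_1,\dots,a_m\in\mathbb Z^n$ are linearly independent. It is a tower *for* $f$ if $p_m=f$. It is *simple* if it uses only the atoms $u_i=1+p_i$.

By induction, $p_1,\dots,p_j$ generate the same field as $x^{a_1},\dots,x^{a_j}$. They are therefore algebraically independent, and all atoms are nonzero.

For example, the weighted average $(w_1x_1+w_2x_2)/(w_1+w_2)$ has the simple tower
$$p_1=w_2/w_1,\qquad p_2=w_2x_2/(w_1x_1),\qquad p_3=x_1u_2/u_1 .$$

**Theorem 3.2.** *A nonzero $f\in\mathbb R(x)$ has a program with a lens if and only if it has a real tower. In that case it has a program with at most $n(n-1)$ additions whose shift is linear in $\delta$. If $f$ has a program with a lens at even one precision, then $f$ has a complex tower.*

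### 3.1 From Towers to Programs

Evaluate the tower in order, loading the constant $p_0$ once and computing each atom once. Since $m\le n$, there are at most $n(n-1)$ atoms.

Let $e^\tau$ be the computed value of $p_0$. We choose $s$ so that the computed value of $p_j$ is $e^\tau p_j(x*s)$ for $j<m$, and is $f(x*s)$ for $j=m$.

Suppose this holds before index $j$. Each computed atom is then its exact value at $x*s$, times $e^\tau$ and its own error factor. Hence the computed value of $p_j$ is
$$e^{\eta_j-\langle a_j,s\rangle}\,p_j(x*s),$$
where $\eta_j$ is a linear form in $\delta$ that does not depend on $s$. So it suffices to solve $\langle a_j,s\rangle=\eta_j-\tau$ for $j<m$, and $\langle a_m,s\rangle=\eta_m$. The $a_j$ are independent, so there is a solution linear in $\delta$.

Every computed node is a positive multiple of its exact value at $x*s$. The identity therefore holds at each input where the run does not divide by zero.

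### 3.2 From Programs to Towers

Suppose a program has a lens at some precision. Regard the $z_g$ as indeterminates, and give them degrees $\omega_g$ that are linearly independent over $\mathbb Q$. The initial form of any nonzero polynomial in $z$ is then a single term.

**Step 1.** *There are degrees $\xi$ for $x$ and a vector $\sigma\in(\mathbb C^*)^n$ such that $\operatorname{in}F$ has degree zero and $(\operatorname{in}F)(x,1)=f(\sigma_1x_1,\dots,\sigma_nx_n)$. If the program has a lens at every precision, $\sigma$ can be taken positive.*

Write $f=P/Q$ and $F=\tilde P/\tilde Q$ in lowest terms. For $z$ outside a proper algebraic set, specializing $z$ preserves coprimality and the supports in $x$. For such $z$ within the precision, the lens gives
$$\tilde P(x,z)=\kappa P(x*s),\qquad \tilde Q(x,z)=\kappa Q(x*s)$$
for some real $\kappa\neq0$.

Let $\alpha$ range over the disjoint union of the supports of $P$ and $Q$. Let $R_\alpha(z)$ be the coefficient of $x^\alpha$ in $\tilde P$ or $\tilde Q$, divided by the corresponding coefficient in $P$ or $Q$. Then $R_\alpha(z)=\kappa e^{\langle\alpha,s\rangle}$. Thus, whenever integers $m_\alpha$ satisfy $\sum m_\alpha(1,\alpha)=0$, we have $\prod R_\alpha^{m_\alpha}=1$ on an open set, and hence identically.

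Write $\operatorname{in}R_\alpha=\gamma_\alpha z^{n_\alpha}$. Taking initial forms, the same integers satisfy $\sum m_\alpha\langle n_\alpha,\omega\rangle=0$ and $\prod\gamma_\alpha^{m_\alpha}=1$. It follows that
$$\langle n_\alpha,\omega\rangle=\theta-\langle\alpha,\xi\rangle,\qquad \gamma_\alpha=\kappa_0\sigma^\alpha$$
for some real $\theta,\xi$ and nonzero complex $\kappa_0,\sigma$. The second formula uses the divisibility of $\mathbb C^*$. With degrees $(\xi,\omega)$, every $\alpha$ contributes to the initial form of $\tilde P$ or $\tilde Q$, and both have degree $\theta$. This proves the first claim.

If the lens exists at every precision, the $R_\alpha(z)$ share a sign at every generic positive $z$. Taking $z_g=t^{\omega_g}$ with $t\to\infty$ shows that the $\gamma_\alpha$ share a sign. We may then replace each $\sigma_i$ by $|\sigma_i|$.

**Step 2.** *The initial forms of the nodes give a tower.*

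Consider the nodes whose computed function is nonzero in $\mathbb R(x,z)$, and write $\bar v$ for the initial form at node $v$. Call an addition $g=v\pm v'$ *tied* if $v,v'$ are distinct nonzero nodes of equal degree.

In a tied addition, $\bar v\pm\bar v'\ne0$. Indeed, either both operands are inputs, or the later one carries an error factor on which the earlier one does not depend. Hence $\bar g=z_g(\bar v\pm\bar v')$. For every other nonzero gate, $\bar g$ is $z_g$ times a constant and a product of integer powers of its operands' initial forms.

Join the two operands of each tied addition by an edge, and let $q(v)$ be the earliest node in the component of $v$. List the nodes with $q(v)\ne v$ in program order as $v_1,\dots,v_{m-1}$. Put
$$p_0=1,\qquad p_j=\bar v_j/\overline{q(v_j)}\quad(0<j<m),\qquad p_m=\operatorname{in}F .$$
All these functions have degree zero. A tied addition whose operands lie in the component of $q$ satisfies $\bar g=\pm z_g\,\bar q\,(p_l\pm p_i)$ for some $i<l$.

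By induction, each $\bar v$ is a constant, times a monomial $(x,z)^{E_v}$, times integer powers of atoms formed from nodes earlier than $v$. For an input, $E_v$ is its unit vector. For a gate, $E_v$ has entry $1$ at $z_v$ and entry $0$ at all later gates. Thus the $E_v$ are linearly independent.

The output is never an operand. Therefore the $m$ vectors
$$(a_j,d_j)=E_{v_j}-E_{q(v_j)}\quad(j<m),\qquad (a_m,d_m)=E_{\rm out}$$
are also independent. Since the $p_j$ and the atoms have degree zero,
$$\langle a_j,\xi\rangle+\langle d_j,\omega\rangle=0\quad\text{for all }j.$$

Suppose $\sum r_ja_j=0$ with rational $r_j$. Then $\langle\sum r_jd_j,\omega\rangle=0$, so $\sum r_jd_j=0$ by the choice of $\omega$. Hence every $r_j$ is zero, and the $a_j$ are independent.

Set $z=1$. Independence keeps every atom nonzero, so we obtain a real tower for $f(\sigma_1x_1,\dots,\sigma_nx_n)$. Substituting $x_i/\sigma_i$ for $x_i$ completes the proof of Theorem 3.2. ∎

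### 3.3 Factoring the Atoms

Let $L=\mathbb C[x_1^{\pm1},\dots,x_n^{\pm1}]$. Its units are the monomials times nonzero constants. Given a tower, let $\Gamma_j$ be the multiplicative group generated by these units and all atoms among $p_0,\dots,p_j$. Choose a weight $w_j$ with $\langle w_j,a_j\rangle=1$ and $\langle w_j,a_i\rangle=0$ for $i<j$.

**Lemma 3.3.** *There are squarefree, pairwise coprime nonunits $N_h\in L$, one for each atom, with the following properties.*

1. *$\Gamma_j$ is generated by the units and the $N_h$ for atoms among $p_0,\dots,p_j$.*
2. *Every element of $\Gamma_{j-1}$ is $w_j$-homogeneous.*
3. *For $h=p_j\pm p_i$ with $i<j$, we have $N_h=M\pm M'$, where $p_j/p_i=M/M'$ in lowest terms. Here $M,M'\in L\cap\Gamma_{j-1}$, and their $w_j$-degrees differ by one.*

*Proof.* We use induction on $j$. The earlier members and their atoms have $w_j$-degree zero, while $p_j$ has degree one. This gives (2).

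Since $p_j/p_i\in\Gamma_{j-1}$, the induction hypothesis supplies $M$ and $M'$. Define $N_h$ by (3). It is not a unit, and the identity $h=p_iN_h/M'$ gives (1).

Let $\pi$ be an irreducible factor of $N_h$. If $\pi$ were homogeneous, it would divide both $M$ and $M'$. So it is not homogeneous, and every element of $\Gamma_{j-1}$ has order zero along $\pi$. In particular, $\pi$ divides no earlier $N_{h'}$. Two atoms with largest index $j$ differ by an element of $\Gamma_{j-1}$, so they cannot both vanish along $\pi$.

Finally, if $\pi^2$ divided $N_h$, then $\pi$ would divide the weighted Euler derivative $(\deg M)M\pm(\deg M')M'$. It would again divide both $M$ and $M'$. ∎

In particular, the variables and the atoms are multiplicatively independent modulo constants. The lemma also bounds the towers one needs to consider, which gives the following result. Its proof is in Appendix A.

**Theorem 3.4.** *It is decidable whether a given nonzero $f\in\mathbb Q(x)$ has a program with a lens.*

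## 4 Lenses Without a Guard Digit

The signed relative condition numbers of $f$ form the vector
$$\lambda(x)=\bigl(x_1\partial_1f/f,\ \dots,\ x_n\partial_nf/f\bigr).$$
Let $\mathcal A$ be the affine hull of its values, and let $k=\dim\mathcal A$.

The function $\langle w,\lambda\rangle$ is constant exactly when $f$ is $w$-homogeneous. Thus, for $f=P/Q$ in lowest terms, $k$ is the dimension of the Newton polytope of $PQ$. We call $f$ *scalable* if $0\notin\mathcal A$. Equivalently, $f$ is homogeneous of nonzero degree for some weight.

Consider a simple tower for $f$:
$$p_j=c_jx^{a_j}\prod_{i<j}u_i^{b_{ij}},\qquad u_i=1+p_i,\qquad p_m=f.\tag{2}$$
After deleting unused members, we may assume that each $u_i$ with $i<m$ occurs in a later member. Let $W$ be the span of the $a_j$, and let $\ell_1,\dots,\ell_m$ be the dual basis of linear forms on $W$. For $i<m$, define the nonzero form $\mu_i=\sum_{j>i}b_{ij}\ell_j$.

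**Lemma 4.1.** *We have $k=m-1$ and $\mathcal A=a_m+\operatorname{span}(a_1,\dots,a_k)$. The values of $\lambda$ are Zariski dense in $\mathcal A$, and for $i\le k$,*
$$p_i=\frac{\ell_i(\lambda)}{(\mu_i-\ell_i)(\lambda)},\qquad u_i=\frac{\mu_i(\lambda)}{(\mu_i-\ell_i)(\lambda)}.\tag{3}$$

*Proof.* Put $\theta_i=p_i/u_i$. Differentiating (2) gives
$$d\log p_j=\langle a_j,d\log x\rangle+\sum_{i<j}b_{ij}\theta_i\,d\log p_i .$$
Define $t_m=1$ and, working backward, $t_i=\theta_i\sum_{j>i}b_{ij}t_j$. Multiply the $j$th equation by $t_j$ and sum. The terms $d\log p_i$ with $i<m$ cancel, leaving $\lambda=\sum t_ja_j$. Hence $t_i=\ell_i(\lambda)$, and $\ell_i(\lambda)=\theta_i\mu_i(\lambda)$.

Suppose $t_{i+1},\dots,t_{m-1}$ are algebraically independent functions of $\theta_{i+1},\dots,\theta_{m-1}$. Then $\mu_i(\lambda)\ne0$, and $t_i$ is independent of them because $\theta_i$ is. Descending induction proves density, and solving for $p_i$ gives (3). ∎

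**Theorem 4.2.** *Every program for a nonzero $f\in\mathbb R(x)$ has at least $k$ additions. The following are equivalent.*

1. *Some program for $f$ has a robust lens.*
2. *$f$ has a simple real tower.*
3. *$f$ is scalable and has a program with exactly $k$ additions.*

*When these conditions hold, every program for $f$ with $k$ additions has a robust lens, with shift linear in $\delta$.*

*Proof.* Take any program for $f$. Remove unused gates and additions with a zero operand or result, which does not increase the number of additions. Suppose $r$ additions remain.

Writing each as $v\pm v'=v(1\pm v'/v)$ puts the program in the form (2) with $m=r+1$, except that the $a_j$ may be dependent. Then $f/x^{a_m}$ is a function of $x^{a_1},\dots,x^{a_r}$, so
$$\mathcal A\subseteq a_m+\operatorname{span}(a_1,\dots,a_r).$$
Thus $r\ge k$.

If the original program has $k$ additions, none was removed and the inclusion is an equality. If $f$ is also scalable, all the $a_j$ are independent, so we have a simple tower. Rounding errors, including errors on operands, only replace each $c_j$ by $c_je^{\eta_j}$, with $\eta_j$ linear in $\delta$. Solving $\langle a_j,s\rangle=\eta_j$ gives a robust lens. This proves the last assertion, and shows that condition 3 implies conditions 1 and 2.

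Condition 2 implies condition 3 by Lemma 4.1.

Finally, assume condition 1. Simulate the operand errors by multiplying each operand of each addition by a freshly loaded constant $1$. Apply Section 3.2 to the resulting program. Each node is now an operand of at most one addition, so each component in Step 2 has at most two nodes. Each $p_j$ therefore occurs in only one atom, $p_j+1$ or $p_j-1$. Changing signs makes the tower simple. ∎

The guard digit does matter. The function $(x+y)^2(x-y)$ has a tower with $p_1=x/y$. It has no robust lens: here $k=1$, and all non-monomial irreducible factors of a monomial times $u_1^b$ have the same multiplicity.

## 5 Case Studies

We return to arithmetic with a guard digit. Call a finite set $S\subset L$ *covered* if it lies in $\Gamma_m$ for some complex tower. By Theorem 3.2, if a polynomial $f$ has a program with a lens at some precision, then $\{f\}$ is covered.

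A weight *splits* $N$ if $N=A+B$ with $A,B$ nonzero and homogeneous, and $\deg A<\deg B$. We call $A$ and $B$ the *parts* of $N$. A *step* of $N$ is a monomial that carries some monomial of $A$ to a monomial of $B$ by multiplication.

**Lemma 5.1.** *Let $S$ be covered.*

*(a) For any weight, the set of initial forms of the members of $S$ is covered.*

*(b) If $S$ is nonempty and its members are irreducible, there is a weight that splits at least one member and leaves each unsplit member homogeneous. Replacing the split members by their parts gives a covered set.*

*(c) The weight in (b) has a further property. Suppose it splits $N=A+B$ and $N'=A'+B'$, where $AB'$ and $A'B$ are coprime and not both units. Then $N$ and $N'$ have no common step.*

*Proof.* (a) Write $\bar p_j=\operatorname{in}p_j$, and suppose the $\bar p_i$ with $i<j$ form a tower. They are algebraically independent, so $\operatorname{in}(p_l\pm p_i)$ is one of $\bar p_l$, $\pm\bar p_i$ and $\bar p_l\pm\bar p_i$. Thus $\bar p_j$ has the required form, with $a_j$ changed by an integer combination of earlier exponent vectors. Initial forms of elements of $\Gamma_m$ lie in the group of the new tower.

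(b) By Lemma 3.3, each member is a unit times some $N_h$. Let $j$ be the largest index occurring in these atoms, and take the weight $w_j$.

(c) We have $B/A=\pm p_j/p_i$ and $B'/A'=\pm p_j/p_{i'}$. Therefore $AB'/(A'B)=\pm p_i/p_{i'}$. This fraction is nonconstant and in lowest terms, so $i\ne i'$. For the weight $w_{\max(i,i')}$, Lemma 3.3 shows that $AB'$ and $A'B$ are homogeneous of different degrees. Their factors are homogeneous too. A common step would give $\deg B-\deg A=\deg B'-\deg A'$, a contradiction. ∎

**Theorem 5.2.**

1. *For $1\le d\le n$, the elementary symmetric polynomial $e_d(x_1,\dots,x_n)$ has a program with a lens if and only if $d\in\{1,n-1,n\}$.*
2. *The $n\times n$ determinant has a program with a lens if and only if $n\le3$.*

*In the remaining cases, no program has a lens at any precision.*

*Proof of 1.* For $d\in\{1,n-1,n\}$, the exponent vectors of the terms are linearly independent. Term-by-term evaluation therefore has a lens.

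For $2\le d\le n-2$, some initial form is a monomial times $e_2(x_1,\dots,x_4)$. By (a), it suffices to show that this irreducible polynomial is not covered.

Sort the degrees of the four variables as $\xi_1\le\dots\le\xi_4$. The chain
$$\xi_1+\xi_2\le\xi_1+\xi_3\le\xi_1+\xi_4\le\xi_2+\xi_4\le\xi_3+\xi_4$$
takes only two values only if three of the $\xi_i$ coincide. So (b) would show that
$$\{x+y+v,\ xy+xv+yv\}$$
is covered, where $x,y,v$ are the corresponding three variables.

Both polynomials are irreducible. In a second application of (b), exactly two of the variables have equal degree, say $y$ and $v$. Reversing the weight if necessary, the parts are
$$A=y+v,\quad B=x,\qquad A'=yv,\quad B'=x(y+v).$$
The product $A'B$ is a unit, $AB'$ is not, and $x/y$ is a common step. This contradicts (c).

*Proof of 2.* The cases $n\le2$ are immediate, and (1) handles $n=3$. By (a), it remains to exclude $n=4$.

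We use a theorem of Ellis, Friedgut and Pilpel [5]. If a function $\pi\mapsto\sum_i w_{i,\pi(i)}$ on permutations takes values in $\{0,1\}$, then it depends only on $\pi(i)$ for one $i$, or only on $\pi^{-1}(j)$ for one $j$. The same follows for any two values by affine rescaling.

The determinant is irreducible, so (b) applies. After transposing and relabeling, its terms are split according to $\pi(1)$, with $2$ on one side and $3,4$ on the other. Apply (a), giving diagonal entries degree $-1$ and other entries degree $0$. Only derangements remain. Up to units, the two parts become
$$N=1-x-y,\qquad N'=(1-u)(1-v)-\frac1y-\frac{uv}{x},$$
where
$$x=\frac{X_{23}X_{41}}{X_{21}X_{43}},\quad y=\frac{X_{24}X_{31}}{X_{21}X_{34}},\quad u=\frac{X_{32}X_{41}}{X_{31}X_{42}},\quad v=\frac{X_{14}X_{23}}{X_{13}X_{24}}.$$
These four monomials can replace $X_{43},X_{34},X_{42},X_{14}$ as coordinates of $L$. Both $N$ and $N'$ are irreducible, being linear in $y$ or $1/y$ with a unit coefficient.

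Apply (b) to $\{N,N'\}$. The monomials $1,u,v,uv$ take at most two degrees, so $\deg u=0$ or $\deg v=0$. Hence any part of $N'$ containing the term $1$ or $uv$ also contains $u$ or $v$. It follows that every part of $N'$, viewed as a polynomial in $u,v$, has a unit among its coefficients. Every part of $N'$ is therefore coprime to every part of $N$.

If $\deg x\ne0$, both polynomials split and $x^{\pm1}$ is a common step. If $\deg y\ne0$, the same holds for $y^{\pm1}$. By (c), both degrees are zero.

Thus $N'$ is the split member, and by symmetry we may assume $\deg u=0\ne\deg v$. Replacing $N'$ by its parts shows that the irreducible trinomials
$$1-x-y,\qquad 1-u-1/y,\qquad 1-1/u-1/x$$
form a covered set.

Apply (b) once more. One of $x,y,u$ has nonzero degree. It occurs in exactly two of the trinomials, splits both, and supplies a common step. Their parts are units or irreducible binomials. A binomial common to both could involve only the shared variable, but such a binomial is not homogeneous. So the parts are coprime, contradicting (c). ∎

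**Remark 5.3.** These results exclude lenses, which are stronger than backward stability. For instance, $f=x^2+xy+y^2$ satisfies $x^2+|xy|+y^2\le3f$ on $\mathbb R^2$. For small $\varepsilon$, its naive evaluation has relative error $O(\varepsilon)$, which an input-dependent scaling absorbs.

Yet $f$ has no tower. No weight splits it, so its two complex linear factors would each be an $N_h$ up to a unit. The proof of Lemma 5.1(c) would then force their roots to be negatives of each other, which they are not.

## 6 Synthesis

**Theorem 6.1.** *There is a bounded-error randomized algorithm, polynomial in the bit length of its input, that takes a formula over $\mathbb Q$ for a nonzero function $f$ and decides whether any program for $f$ has a robust lens. If so, it returns such a program with rational constants and the minimum possible number of additions, together with backward error bounds.*

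By Theorem 4.2, the task is to find a simple tower. In Sections 6.1 to 6.3 we assume that one exists.

### 6.1 An Invariant of the Function

Use the notation of Lemma 4.1. The space $W$ is the span of $\mathcal A$, and $\varphi=\ell_m$ is the linear form equal to $1$ on $\mathcal A$. Both depend only on $f$.

Let $T$ be the multiset union of the triples $\{\ell_i,\ \mu_i-\ell_i,\ -\mu_i\}$ for $i\le k$. For every $a\in W$,
$$\langle a,d\log x\rangle-\varphi(a)\,d\log f=\sum_{\ell\in T}\ell(a)\,d\log\ell(\lambda).\tag{4}$$
Indeed, at $a=a_j$, substituting (3) turns this identity into
$$d\log p_j=\langle a_j,d\log x\rangle+\sum_{i<j}b_{ij}\,d\log u_i,\tag{5}$$
which is the derivative of (2).

To *reduce* a multiset of forms, replace the forms on each line through the origin by their sum, and discard zero and multiples of $\varphi$. Reduction does not change the right side of (4). Let $H$ be the reduction of $T$. It has at most $3k$ members.

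**Lemma 6.2.** *The set $H$ can be computed from the formula in randomized polynomial time.*

*Proof.* Evaluating $\lambda$ at $n+1$ random points determines $\mathcal A$ with high probability. Let $V$ be its direction space, and choose $k$ coordinates $I$ onto which $V$ projects isomorphically.

The exponent vectors $a_1,\dots,a_k$ remain independent on $I$. By Lemma 4.1, the map $(x^{a_1},\dots,x^{a_k})\mapsto\lambda$ is birational onto $\mathcal A$. Hence $x_I\mapsto\lambda_I(x)$ has a generically nonsingular Jacobian.

Choose a random integer point $x^0$ and a random rational direction $v\in V$, and put $\lambda^0=\lambda(x^0)$. Holding the coordinates outside $I$ fixed, solve
$$\lambda(x(t))=\lambda^0+tv,\qquad x(0)=x^0$$
in power series to order $6k+1$. Along this curve, (4) becomes
$$\frac{d}{dt}\Bigl(\langle a,\log x(t)\rangle-\varphi(a)\log f(x(t))\Bigr)=\sum_{\ell\in H}\frac{\ell(a)}{t-t_\ell},\qquad t_\ell=-\frac{\ell(\lambda^0)}{\ell(v)}.$$

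The members of $H\cup\{\varphi\}$ are pairwise nonproportional, and the values of $\lambda$ are dense in $\mathcal A$. So for generic $(x^0,v)$, the $t_\ell$ are finite, nonzero and distinct. The exceptional choices lie on a hypersurface of polynomial degree, so random choices of polynomial bit length suffice.

For each $a$ in a basis of $W$, the first $6k$ Taylor coefficients determine the right side by Padé approximation. Its poles are rational, and its residues give the forms in $H$.

For the bit bound, write the system as $Y=tv'+G(Y)$, where $Y=x_I-x_I^0$ and $G$ has order at least two. Because the input is a formula, there is an integer $B$ of polynomial length such that $v'$ and the degree-$d$ coefficients of $G$ have magnitudes at most, and denominators dividing, $B$ and $B^d$ respectively. Expanding the solution over labeled trees gives coefficients of order $d$ with $O(d\log(2nB))$ bits. The remaining operations are rational linear algebra and rational root finding. ∎

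### 6.2 Contraction

Two distinct members $\ell,\ell'$ of a reduced set are *contractible* if some $a\in W$ satisfies $\ell(a)=1$ and $\ell'(a)=-1$, while $\varphi$ and all other members vanish at $a$. To *contract* them, replace them by $\ell+\ell'$ and reduce. Contractible pairs can be found by linear algebra, and each contraction decreases the size of the set.

**Lemma 6.3.** *Every maximal sequence of contractions starting from $H$ has length $k$ and ends at the empty set.*

*Proof.* The tower provides one such sequence. Contract $\ell_i$ and $\mu_i-\ell_i$ using $a_i$, for $i=1,\dots,k$. At stage $i$, these are the only remaining forms that are nonzero at $a_i$. They are not proportional, because $\mu_i\ne0$.

It now suffices to show that two different contractions either give the same set, or can each be followed by one contraction to reach a common set. Induction on the size then shows that all maximal sequences have the same length and endpoint.

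**Case (disjoint pairs).** Contracting one pair changes only forms that vanish on the vector of the other pair. The two contractions therefore commute.

**Case (overlapping pairs).** Let the pairs be $\ell,\ell'$ and $\ell',\ell''$. Their vectors give the values $(1,-1,0)$ and $(0,1,-1)$ on these three forms. If $\ell+\ell'+\ell''=0$, either contraction deletes exactly these forms. Otherwise, after the first contraction, $\ell+\ell'$ and $\ell''$ are nonproportional and contractible using the second vector. By symmetry, both orders replace the three forms by their sum. ∎

### 6.3 Recovering a Tower

Run any maximal sequence of contractions. Reusing notation, call its $i$th pair $\ell_i,\ell_i'$, and put $\mu_i=\ell_i+\ell_i'$ and $\ell_m=\varphi$. The set $H$ is the reduction of the triples $\{\ell_i,\ell_i',-\mu_i\}$, so (4) holds for these triples too.

Let $U_i$ be the span of $\varphi$ and the forms present before contraction $i$, with $U_{k+1}$ spanned by $\varphi$. We have $U_{i+1}\subseteq U_i$. The vector used in contraction $i$ annihilates $U_{i+1}$ but not $\ell_i$.

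Since $\dim W=k+1$, each of the $k$ steps lowers the dimension by exactly one. Thus $\ell_1,\dots,\ell_m$ is a basis of $W^*$. Moreover $\mu_i\in U_{i+1}$, so $\mu_i=\sum_{j>i}b_{ij}\ell_j$ with rational $b_{ij}$.

Let $a_1,\dots,a_m$ be the dual basis. Define $p_i$ and $u_i$ by (3), and put $p_m=f$. Evaluating (4) at $a_j$ gives (5).

It remains to show that the exponents are integers. Suppose $p_0,\dots,p_{j-1}$ form a tower. By (5), some positive power of the rational function $p_j$ lies in $\Gamma_{j-1}$. The $N_h$ are squarefree and pairwise coprime, so $p_j$ itself lies in $\Gamma_{j-1}$. Multiplicative independence of the variables and atoms now shows that $a_j$ and the $b_{ij}$ are integral. By induction, we have a simple tower for $f$.

### 6.4 The Algorithm

*Proof of Theorem 6.1.* Compute $\mathcal A$, and reject if $f$ is not scalable. Compute $H$, contract greedily, and recover the exponents as above. They have polynomial bit length, since they are obtained by linear algebra from sums of members of $H$.

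Evaluate (3) and $f$ at a fresh random point $x^0$, obtaining rational numbers $p_j^0$ and $u_j^0$. Construct the program
$$p_j=p_j^0\prod_{l=1}^n(x_l/x_l^0)^{a_{jl}}\prod_{i<j}(u_i/u_i^0)^{b_{ij}},\qquad u_i=1+p_i,$$
using repeated squaring for powers. It has polynomial size and exactly $k$ additions.

Test that it computes $f$, using randomized identity testing for straight-line programs [6]. Reject if this test or any earlier step fails. All steps take polynomial time whether or not a tower exists.

If a robust lens exists, the preceding lemmas show that the algorithm succeeds with high probability. Conversely, if the constructed program computes $f$, it is addition-optimal and has a robust lens by Theorem 4.2.

Finally, propagate the linear forms $\eta_j(\delta)$ through the program and solve $\langle a_j,s\rangle=\eta_j$. The sum of the absolute values of the coefficients of $s_i$, times $\varepsilon$, bounds the backward error on $x_i$. ∎

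**Example 6.4.** The formula $xu+xv+yu+yv$ has three additions, while $k=2$. Here $H$ consists of the four coordinate forms, and $\varphi=\lambda_x+\lambda_y=\lambda_u+\lambda_v$. The two contractions give $p_1=x/y$ and $p_2=u/v$, and hence $f=yv(1+p_1)(1+p_2)$.

Applying the algorithm to $x_{n+1}f$ removes the scalability requirement without changing $k$ or the minimum number of additions. We obtain a statement that does not mention rounding.

**Corollary 6.5.** *Given a formula over $\mathbb Q$ for a nonzero polynomial $f$, one can decide in randomized polynomial time whether the minimum number of additions needed to compute $f$, allowing division and real constants, equals the dimension of its Newton polytope. If it does, one can construct an optimal program.*

## 7 Related Work

**Backward Error Analysis of Programs.** Bean [1] and eggshel [2] analyze a supplied program, as does Miller's early work on mechanizing roundoff analysis [7]. Herbie [8] rewrites programs, guided by sampled forward error, without a completeness guarantee. Miller [9] showed that stability requirements can force additional operations. Theorem 4.2 identifies a class where the fewest additions already guarantee stability.

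**Existence of Accurate Algorithms.** The closest question is that of Demmel, Dumitriu and Holtz [10], who ask which polynomials can be evaluated with small relative forward error. For homogeneous integer polynomials on $\mathbb C^n$, using $+,-,\times$, their answer is the products of factors $x_i$ and $x_i\pm x_j$. Towers can be viewed as an iterated backward counterpart. They also prune programs to dominant terms. Section 3.2 uses that idea with weights on the rounding errors, whose genericity forces the tower's independence condition.

**Additive Complexity and Reconstruction.** The representation (2) of a program by its additions is classical [11], as is bounding additions by counting parameters. Grigoriev and Karpinski [12] compute additive complexity when root extraction is allowed, but not in polynomial time. Polynomial-time reconstruction is known for read-once formulas [13]. The programs recovered here may reuse inputs and intermediate results arbitrarily often, though they must attain the dimension bound. We know of no earlier polynomial-time test for this class.

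**Horn Uniformization.** Identity (4) is an instance of the Horn uniformization of Kapranov [14] and Huh [15]. Our reduction of proportional forms is that of Clarke and Cox [16]. Horn matrices assembled from small blocks occur for staged trees [17] and for 2-trees [18]. What we add is the connection to rounding errors, and the recovery of a program through Lemmas 6.2 and 6.3.

## 8 Conclusion and Future Directions

For branch-free rational programs with one output and rounded constants, towers describe exactly the functions that have a backward error lens. Without a guard digit, such a program can be synthesized in randomized polynomial time from any formula over $\mathbb Q$. Several questions remain open.

**Complexity with a Guard Digit.** Theorem 3.4 gives decidability only. We have neither a polynomial-time algorithm nor a hardness result for general towers.

**Richer Programs.** We do not treat square roots, exact constants, or multiple outputs. Exact constants would supply additional atoms such as $p_j+c$.

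**Smaller Bounds.** Our algorithm minimizes additions. It does not minimize the backward error bound among equivalent programs.

## Appendix A: Proof of Theorem 3.4

Suppose $f$ has a real tower, and its numerator and denominator have degree at most $d$ in each variable. We show that it has a tower whose exponents are bounded by a computable function of $n$ and $d$.

**Needed atoms.** Call an atom $h$ *needed* if $N_h$ occurs with nonzero exponent in $f$, or in the ratio $p_j/p_i$ of a needed atom $p_j\pm p_i$.

The *width* of a Laurent polynomial in a variable is its largest exponent minus its smallest. Widths add under multiplication. In Lemma 3.3, the polynomials $M$ and $M'$ have disjoint supports, so both supports lie in that of $N_h$.

By descending induction, every needed $N_h$ has width at most $d$ in each variable. Its ratio $M/M'$ is therefore a quotient of polynomials of degree at most $d$ in each variable.

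**Renormalization.** Form a graph on $\{0,\dots,m-1\}$ whose edges are the needed atoms. Let $q(j)$ be the smallest index in the component of $j$. Put $p_j'=p_j/p_{q(j)}$ for $j<m$, and $p_m'=f$. Identify all the members $p'_{q(j)}=1$ with $p'_0$.

Each $p_j'$ with $j<m$ is a product of fewer than $n$ needed ratios or their inverses. Its numerator and denominator thus have degree at most $nd$ in each variable. Every remaining $p'_j$ lies in $\Gamma_{j-1}$ and involves only needed factors $N_h$.

For a needed atom $h=p_j\pm p_i$, we have
$$N_h=(p_j'\pm p_i')\,M'/p_i' .$$
Induction on $j$ therefore expresses each remaining $p_j'$ as a constant times a monomial $x^{a_j'}$ times integer powers of earlier new atoms. The constant is real because the functions are.

The earlier new atoms are functions of $x^{a_1},\dots,x^{a_{j-1}}$. Comparing degrees under all weights that annihilate $a_1,\dots,a_{j-1}$ gives
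$$a_j'\in a_j+\operatorname{span}(a_1,\dots,a_{j-1}).$$
The $a_j'$ are therefore independent, and we have a new real tower for $f$.

**Finite search.** The exponents of a member of this tower solve a linear system. The system equates the multiplicities of irreducible polynomials, including the variables, on the two sides of that member's defining identity. Its solution is unique by multiplicative independence. Its size and entries are computably bounded, because all members and atoms have bounded degree. Cramer's rule gives a computable bound on the exponents.

Enumerate all lengths $m\le n$ and all exponents within this bound for which the $a_j$ are independent. For each choice, the existence of nonzero real constants $c_j$ with $p_m=f$ is a first-order sentence over the reals, and is decidable by Tarski's theorem. Theorem 3.2 completes the proof. ∎
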